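\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ri}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fc}{f^{comp}}
\newcommand{\gmin}{\underline{\gamma}_n}
\newcommand{\mmin}{\underline{\mu}_n}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{Universal Consistency of Localized Support Vector Machines with Regions Learnt from the Training Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
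Kernel methods become affordable on large data sets if one support vector machine (SVM) is fitted per region of the input space. The general consistency theorems for such localized SVMs require regions that are independent of the training data. We remove this requirement for all convex Lipschitz losses. Regions, weights, kernels and regularization parameters may all be computed from the training sample, including its responses, and no moments are assumed. The main condition is $n_b\lambda_b\ge c\,\gamma_b$, where $n_b$ is the local sample size, $\lambda_b$ the regularization parameter, and $\gamma_b$ the description length of the region given one of its points. With $\gamma_b+\log n$ in place of $\gamma_b$, the risk converges almost surely. We show that both thresholds are exact for every sublinear growth of the description length. In particular, suitably regularized Gaussian SVMs on the leaves of any decision tree with $o(n/\log n)$ leaves are strongly universally consistent, however the tree was grown.
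\end{abstract}

\section{Introduction}

The subject of this paper is the consistency of support vector machines that are learnt separately on regions of the input space and then joined into one predictor. SVMs go back to Vapnik and his coauthors, see Cortes and Vapnik (1995). We use the name for all regularized kernel methods with a convex loss, as in the monograph of Steinwart and Christmann (2008). Their extension to responses without moments is due to Christmann, Van Messem and Steinwart (2009).

Our starting point is Theorem~3.1 of Dumpert (2017), see also Dumpert and Christmann (2018). It gives convergence of the risk in probability for finitely many fixed, possibly overlapping regions, if $\lambda_b\to0$ and $n_b\lambda_b^2\to\infty$ on each region. K\"ohler (2024) lets the regions change with the sample size, under moment assumptions. In both theorems the regions must be independent of the data on which the SVMs are trained. This excludes the common practice of growing a tree on a sample and fitting SVMs to the same sample on its leaves. The difficulty is real, because a region chosen with a view to the responses can collect noise of one sign. We determine how much regularization compensates for this.

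Section~\ref{svm} fixes the notation. Section~\ref{local} discusses earlier work and describes the admissible localization methods. Section~\ref{results} contains the consistency theorem and its converse, and Section~\ref{summary} concludes. The proofs are in Appendix~\ref{proofs}. Appendix~\ref{overlap} gives two counterexamples concerning overlapping regions.

\section{Prerequisites}

\subsection{Risks and support vector machines}\label{svm}

Let $\X$ be a separable metric space and $\Y\subset\R$ be closed. The observations $z_i=(x_i,y_i)$, $i\in\N$, are i.i.d.\ with distribution $P$, whose marginal on $\X$ is $P^X$. The sample $\mathcal D_n=(z_1,\dots,z_n)$ has empirical distribution $D_n$. We write $Ph$ and $D_nh$ for the integrals of a function $h$.

Throughout, the loss $L:\Y\times\R\to[0,\infty)$ is measurable, and each $L(y,\cdot)$ is convex and Lipschitz continuous with a common constant $|L|_1$. The hinge, logistic, pinball, Huber and $\eps$-insensitive losses are examples. With the shifted loss $L^*(y,t):=L(y,t)-L(y,0)$, the risk and the Bayes risk are
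\[
\Ri(f):=\int L^*(y,f(x))\,dP(x,y),\qquad \Ri^*:=\inf_f\Ri(f)\in[-\infty,0].
\]
The infimum runs over all measurable $f$ for which the integral exists. Every bounded $f$ has finite risk, whatever the tails of $P$ are.

All kernels $k$ on $\X$ are assumed to be measurable, to satisfy $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$, and to have a separable reproducing kernel Hilbert space (RKHS) $H$. We put $\Phi(x):=k(\cdot,x)$ and recall that $\|f\|_\infty\le\|k\|_\infty\|f\|_H$. For a measurable $A\subset\X$ and $\mu>0$, the SVM on $A$ with penalty $\mu$ is the unique minimizer over $f\in H$ of
\begin{equation}\label{objective}
\sum_{i\le n:\ x_i\in A}L^*(y_i,f(x_i))+\mu\|f\|_H^2 .
\end{equation}
It is $0$ if $A$ contains no data. Since $0$ lies in the subdifferential of (\ref{objective}) at the minimizer $f$, there are subgradients $h_i$ of $L(y_i,\cdot)$ at $f(x_i)$ with
\begin{equation}\label{representer}
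2\mu f=-\sum_{i\le n:\ x_i\in A}h_i\,\Phi(x_i),\qquad |h_i|\le|L|_1 .
\end{equation}

\subsection{Localized approaches and learnt regionalizations}\label{local}

Local learning was proposed by Bottou and Vapnik (1992). Chang, Guo, Lin and Lu (2010) train SVMs on the leaves of a decision tree. Hable (2013) proves consistency of a different scheme, which fits an SVM to the nearest neighbors of each test point. Meister and Steinwart (2016) and Blaschzyk and Steinwart (2022) obtain learning rates for Gaussian SVMs on partitions under assumptions on $P$. For histograms, Lugosi and Nobel (1996) allow partitions that depend on the whole sample, provided that their complexity is limited and their cells shrink. Our regions need not shrink. On the other hand, the local SVMs have no bound that is uniform in $n$, and we do not clip them.

To our knowledge, the most general consistency theorem for localized SVMs so far is Theorem~4.3 of K\"ohler (2024). It treats distance-based losses of any growth order $p\ge1$, and regions and kernels that change with $n$. It assumes that the regions are independent of the training data, that boundedly many of them meet at any point, and that the $p$-th moments of the response are bounded uniformly over the regions. Its conclusion holds in probability. For Lipschitz losses we drop the first and the third assumption, weaken the second, and also obtain almost sure convergence.

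A \emph{localization method} assigns to every sample $\mathcal D_n$ a number $B\in\N$ and, for $b=1,\dots,B$, a measurable region $\X_b\subset\X$, a kernel $k_b$ with RKHS $H_b$, a weight function $w_b:\X\to[0,1]$ and a parameter $\lambda_b>0$. All of these may depend on $n$ and on the whole of $\mathcal D_n$, which we suppress in the notation. Let
\[
n_b:=\max\bigl\{1,\ |\{i\le n:x_i\in\X_b\}|\bigr\},\qquad \omega_b:=\|w_b\|_\infty,
\]
and let $f_b\in H_b$ be the SVM on $\X_b$ with penalty $n_b\lambda_b$. This is the usual local SVM with regularization parameter $\lambda_b$. The composed predictor is
\[
\fc_n(x):=\sum_{b=1}^Bw_b(x)f_b(x).
\]
We assume that all objects attached to a method are jointly measurable in the sample and in $x$. The following conditions are meant for all $n$ and all samples, with constants that depend on neither.

\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(W1)}] $\sum_bw_b=1$ on $\X$.
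\item[\textbf{(W2)}] $w_b=0$ outside $\X_b$.
\item[\textbf{(W3)}] $\sum_b\omega_b\Ind_{\X_b}\le s$ on $\X$ for a constant $s$.
\end{itemize}
Condition (W3) holds for arbitrary weights if no point lies in more than $s$ regions. It also holds, with $s=1$, for an average over any number of partitions.

\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(K)}] The numbers $\|k_b\|_\infty$ are bounded by a constant. There are fixed \emph{reference kernels} $k^{(1)},\dots,k^{(J)}$ with RKHSs $H^{(j)}$, and fixed measurable sets $U_1,\dots,U_J\subset\X$, such that for each $b$ there are an index $j$ and a number $\beta_b\ge1$ with
\[
\X_b\subset U_j,\qquad H^{(j)}\subset H_b,\qquad \|g\|_{H_b}\le\beta_b\|g\|_{H^{(j)}}\ \text{ for all }g\in H^{(j)}.
\]
\end{itemize}
If a single kernel is used, one takes $J=1$, $U_1=\X$ and $\beta_b=1$. The comparison constants $\beta_b$ are borrowed from K\"ohler (2024). They admit, for instance, Gaussian kernels with shrinking bandwidths.

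It remains to measure how strongly a region depends on the data. Consider any tuple $\mathbf z=(z_1,\dots,z_{2n})\in(\X\times\Y)^{2n}$. A \emph{half sample} of $\mathbf z$ is an $n$-tuple whose $i$-th entry is $z_i$ or $z_{n+i}$. We run the method on each of the $2^n$ half samples. Every region that it produces has a \emph{pattern} $(I_b,k_b)$, where $I_b:=\{i\le2n:x_i\in\X_b\}$. Let $\mathcal T(\mathbf z)$ be the finite set of distinct patterns obtained in this way.

\begin{itemize}[leftmargin=3.5em]
\item[\textbf{(R)}] The method attaches to each region a \emph{complexity} $\gamma_b\ge1$ with the following property. Let $\gamma(I,k)$ be the smallest complexity with which the pattern $(I,k)\in\mathcal T(\mathbf z)$ is produced. Then
\[
\sum_{(I,k)\in\mathcal T(\mathbf z):\ i\in I}e^{-\gamma(I,k)}\le1\qquad\text{for every $\mathbf z$ and every } i\le2n.
\]
\end{itemize}
We denote by $\gmin$ the infimum of all complexities used on samples of size $n$. Increasing the complexities preserves (R).

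Condition (R) is a Kraft inequality, as in the complexity regularization of Barron and Cover (1991). The idea of counting only what an algorithm can produce from a double sample is that of Herbrich and Williamson (2002). The feature that matters here is that the sum runs only over patterns \emph{through one given point}. Thus $\gamma_b$ is a description length of the region once one of its points is known, and the mere number of regions costs nothing.

\section{Results}\label{results}

\subsection{$L^*$-risk consistency}

The average amount of regularization is
\[
\Lambda_n:=\frac1n\sum_{b=1}^B\omega_b\,\beta_b^2\,n_b\lambda_b .
\]

\begin{thm}\label{main}
Let a localization method fulfill \textbf{(W1)}--\textbf{(W3)}, \textbf{(K)} and \textbf{(R)}. Assume that it uses only reference kernels, or that $\gmin\to\infty$. Assume further that there is a constant $c>0$ such that always
\begin{equation}\label{threshold}
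n_b\lambda_b\ge c\,\gamma_b,\qquad b=1,\dots,B.
\end{equation}
Let $P$ be any distribution for which each $H^{(j)}$ is dense in $L^1(P^X|_{U_j})$. If $\Ri^*=-\infty$, assume in addition that each $w_b$ is constant on $\X_b$.
\begin{enumerate}[label=(\alph*)]
\item If $\Lambda_n\to0$ in probability, then $\Ri(\fc_n)\to\Ri^*$ in probability.
\item If $\Lambda_n\to0$ almost surely and $\gmin\ge\log n$ for all $n$, then $\Ri(\fc_n)\to\Ri^*$ almost surely.
\end{enumerate}
\end{thm}

\begin{bem}
\begin{enumerate}[label=(\alph*)]
\item Gaussian kernels on $\R^d$ satisfy the denseness assumption for every $P$, see Steinwart and Christmann (2008, Theorem~4.63). Partitions and averages of partitions have weights that are constant on the regions. For such methods the theorem assumes nothing about $P$.
\item The case $\Ri^*=-\infty$ occurs, for example, for the absolute loss when the response equals a Cauchy distributed input. The proof in Dumpert (2017) tacitly takes $\Ri^*$ to be finite. Example~\ref{exinfty} shows that the theorem stated there can fail otherwise, so our proviso cannot be omitted.
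\item The constant $s$ in (W3) cannot be replaced by any sequence tending to infinity, see Example~\ref{exoverlap}.
\end{enumerate}
\end{bem}

\begin{bsp}[Regions independent of the data]
Let the regions and their reference kernels depend on $n$ only, and let each point lie in at most $s$ regions. At most $s$ patterns pass through a point, so (R) holds with $\gamma_b=1+\log s$. Besides $\Lambda_n\to0$, part (a) then only asks that $n_b\lambda_b$ stay away from $0$. This admits up to $B=o(n)$ regions.

In particular, consider the setting of Dumpert (2017, Theorem~3.1) with $\Ri^*>-\infty$ and sequences $\lambda_{(m,b)}\to0$, $m\lambda_{(m,b)}^2\to\infty$. Take $U_b=\X_b$, $\gamma_b=1+\log(Bn)$ and $\lambda_b=\max\{\lambda_{(n_b,b)},\gamma_b/n_b\}$. Then $\Lambda_n\to0$. Almost surely, $\lambda_b=\lambda_{(n_b,b)}$ for all large $n$ on all regions of positive probability. Hence part (b) contains that theorem and upgrades it to almost sure convergence.
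\end{bsp}

\begin{bsp}[Trees and forests]
Let $\X=\R^d$. Suppose that $\X_b$ is an intersection of at most $F_b\ge1$ half-spaces and that $k_b$ is one of $J$ fixed Gaussian kernels. By Sauer's lemma, half-spaces cut at most $(2n+1)^{d+1}$ subsets out of $2n$ points. As $\sum_{F\ge1}e^{-F}<1$, condition (R) holds with
\[
\gamma_b=\log J+F_b\bigl(1+(d+1)\log(2n+1)\bigr).
\]
For the leaves of a tree with axis-parallel splits we can take $F_b=2d$. Let the tree have at most $B_n=o(n/\log n)$ leaves, let $\delta_n\to0$, and choose
\[
\frac{\log(2n)}{n_b}\le\lambda_b\le\frac{\log(2n)}{n_b}+\delta_n
\]
in any data-dependent way. Then $\Lambda_n\le B_n\log(2n)/n+\delta_n(1+B_n/n)\to0$. Therefore $\Ri(\fc_n)\to\Ri^*$ almost surely for \emph{every} $P$ and \emph{every} splitting and pruning rule. The same holds for the average over any number of such trees.
\end{bsp}

\begin{bsp}[Voronoi cells in metric spaces]
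On a general $\X$, let the method select an ordered list of at most $B_n$ training inputs, form their Voronoi partition with ties broken by order, and use one fixed kernel. There are at most $B_n(2n+1)^{B_n}$ patterns. Hence part (b) applies with $n_b\lambda_b=B_n\log(2n)$ whenever $B_n^2\log n=o(n)$.
\end{bsp}

\subsection{Necessity of the conditions}

The factor $\gamma_b$ in (\ref{threshold}) and the logarithm in part (b) are both needed, even for two disjoint regions.

\begin{thm}\label{sharp}
Let $\X=[0,1]$, $\Y=\R$ and $L(y,t)=\varphi(y-t)$, where $\varphi\ge0$ is convex and Lipschitz continuous, $\varphi(0)=0$, and $\varphi(v)\to\infty$ as $|v|\to\infty$. Let $k$ be a continuous kernel whose RKHS is dense in $C[0,1]$. Let $1\le\Gamma_n=o(n)$ and $0<\mu_n=o(n)$. Denote by $\mathfrak M$ the class of all localization methods that split $\X$ into at most two disjoint regions, use $k_b=k$ and $n_b\lambda_b=\mu_n$, and fulfill \textbf{(W1)}, \textbf{(W2)} and \textbf{(R)} with $\gamma_b=\Gamma_n$.
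\begin{enumerate}[label=(\alph*)]
\item We have $\Ri(\fc_n)\to\Ri^*$ in probability for all methods in $\mathfrak M$ and all $P$ if and only if
\[
\liminf_{n\to\infty}\ \mu_n/\Gamma_n>0 .
\]
\item Let $(\mu_n)$ be nondecreasing. We have $\Ri(\fc_n)\to\Ri^*$ almost surely for all methods in $\mathfrak M$ and all $P$ if and only if
\[
\liminf_{n\to\infty}\ \mu_n/(\Gamma_n+\log n)>0 .
\]
\end{enumerate}
\end{thm}

The method that fails in (a) is a greedy one: among $\lfloor e^{\Gamma_n}\rfloor$ candidate regions, it selects the one on which the loss gradients have the largest absolute sum. The distributions in the proof have Bayes risk $0$ and heavy-tailed responses.

\section{Summary}\label{summary}

Localized SVMs do not need a separate sample for the regionalization. They remain universally consistent if the penalty on each region is at least proportional to its complexity and the average regularization vanishes. An additional $\log n$ gives almost sure convergence. Both requirements are exact over the methods of a given complexity, although a particular method or light-tailed responses may allow less. Learning rates and losses that are not Lipschitz continuous, such as the least squares loss, are not covered by these results.

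\appendix

\section{Proofs}\label{proofs}

Multiplying the loss, or all kernels, by a positive constant amounts to multiplying all $\lambda_b$ by a constant. We therefore assume that $|L|_1\le1$ and that $\|k\|_\infty\le1$ for all kernels involved. By $\sigma_1,\sigma_2,\dots$ we denote independent uniform random signs.

The proof of Theorem~\ref{main} rests on three lemmas. The first is standard. Put $C(x,t):=\int L^*(y,t)\,P(dy|x)$ and $C^*(x):=\inf_{t\in\mathbb Q}C(x,t)\le0$. The function $C(x,\cdot)$ is convex and Lipschitz continuous.

\begin{lem}\label{bayes}
We have $\Ri^*=\int C^*\,dP^X=\inf\{\Ri(g):g\text{ bounded and measurable}\}$.
\end{lem}

\begin{proof}
Whenever $\Ri(f)$ exists, $\Ri(f)=\int C(x,f(x))\,dP^X\ge\int C^*\,dP^X$. Enumerate $\mathbb Q$ as $q_1=0,q_2,\dots$, and let $g_m(x)$ be the first minimizer of $C(x,\cdot)$ among $q_1,\dots,q_m$. Then $g_m$ is bounded and measurable, and $0\ge C(x,g_m(x))\downarrow C^*(x)$. Monotone convergence gives the claim.
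\end{proof}

The second lemma is a Rademacher version of a Gaussian inequality in Vitale (1996).

\begin{lem}\label{maurey}
For a nonempty bounded set $\mathcal A\subset\R^m$ and $\theta,t>0$,
\[
\Pr\Bigl(\sup_{a\in\mathcal A}\bigl\{\langle\sigma,a\rangle-4\theta\|a\|_2^2\bigr\}\ge\E\sup_{a\in\mathcal A}\langle\sigma,a\rangle+t\Bigr)\le e^{-\theta t}.
\]
\end{lem}

\begin{proof}
Theorem~3 of Maurey (1991), rescaled to coordinates of diameter $2$, states that every convex $F:\R^m\to\R$ satisfies
\[
\E e^{\tilde F(\sigma)}\;\E e^{-F(\sigma)}\le1,\qquad\text{where }\tilde F(v):=\inf_{v'\in\R^m}\bigl\{F(v')+\|v-v'\|_2^2/16\bigr\}.
\]
By Jensen's inequality, $\E e^{\tilde F(\sigma)}\le e^{\E F(\sigma)}$. Take $F(v)=\theta\sup_a\langle v,a\rangle$. Exchanging infimum and supremum gives $\tilde F(v)\ge\theta\sup_a\{\langle v,a\rangle-4\theta\|a\|_2^2\}$. Now apply Markov's inequality.
\end{proof}

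The third lemma treats a single region. Negative offsets in Rademacher processes are known from Wegkamp (2003) and Liang, Rakhlin and Sridharan (2015). Here the offset is the absolute loss divided by the norm of the function. It yields an arbitrarily large constant $K$ in the exponent, and we will see that it is negligible for an SVM, without any moment condition.

Given a bounded measurable $g$, a number $K>0$ and $r_0\ge\max\{K,\|g\|_\infty\}$, let $\mathbb D:=\{r_0,2r_0,4r_0,\dots\}$ and, for $r\in\mathbb D$,
\[
\ell_f(x,y):=L(y,f(x))-L(y,g(x)),\qquad \psi_{f,r}:=\ell_f+\frac Kr|\ell_f| .
\]

\begin{lem}\label{oneregion}
Let $V$ be a subspace of dimension at most $d$ of an RKHS $H$, let $\eta\in(0,1]$, and let $\tau(x)\ge\eta^2+\dist(\Phi(x),V)^2$ for all $x$. For fixed points $z_1,\dots,z_m$, $m\ge1$, and $\mu>0$ put
\[
Z:=\sup_{r\in\mathbb D}\ \sup_{\|f\|_H\le r}\Bigl\{\sum_{i=1}^m\Bigl(\sigma_i\psi_{f,r}(z_i)-\frac Kr|\ell_f(z_i)|-\frac8\mu\tau(x_i)\Bigr)-\mu r^2\Bigr\}.
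\]
Then, for all $u$ with $Ku\mu^2\ge2^{14}$,
\[
\Pr(Z>um)\le3\,(3/\eta)^d\exp\Bigl(-\frac{K\mu}{64}-\frac{u\mu}{256}\Bigr).
\]
\end{lem}

\begin{proof}
Fix $r\in\mathbb D$. Let $T:=\sum_i\tau(x_i)$, and let $\Pi$ be the orthogonal projection onto $V$. The ball of radius $r$ in $V$ has an $\eta r$-net of at most $(3/\eta)^d$ of its points. The sets $F_v:=\{f:\|f\|_H\le r,\ \|\Pi f-v\|_H\le\eta r\}$, with $v$ in this net, cover the ball of radius $r$ in $H$.

We use the contraction principle: if $\phi_1,\dots,\phi_m$ are $2$-Lipschitz and $\mathcal A\subset\R^m$ is bounded, then $\E\sup_{a\in\mathcal A}\sum_i\sigma_i\phi_i(a_i)\le2\,\E\sup_{a\in\mathcal A}\sum_i\sigma_ia_i$. See Ledoux and Talagrand (1991, Section~4.2), or Shalev-Shwartz and Ben-David (2014, Lemma~26.9) for this form. Since $K\le r$, the value $\psi_{f,r}(z_i)$ is a $2$-Lipschitz function of $f(x_i)$. Writing $f-v=(\Pi f-v)+(f-\Pi f)$, we obtain
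\begin{align}
\E\sup_{f\in F_v}\sum_i\sigma_i\psi_{f,r}(z_i)
&\le2\,\E\sup_{f\in F_v}\Bigl\langle f-v,\sum_i\sigma_i\Phi(x_i)\Bigr\rangle_H\notag\\
&\le2\eta r\sqrt m+2r\Bigl(\sum_i\dist(\Phi(x_i),V)^2\Bigr)^{1/2}\notag\\
&\le2r\sqrt{2T}\le\frac{\mu r^2}4+\frac{8T}\mu .\label{mean}
\end{align}
For $\|f\|_H\le r$ we have $|\ell_f|\le2r$ and $|\psi_{f,r}|\le2|\ell_f|$. So $\sum_i\psi_{f,r}(z_i)^2$ is bounded both by $8r\sum_i|\ell_f(z_i)|$ and by $16mr^2$. With $\theta:=K/(32r^2)+\mu/(256m)$ this gives
\begin{equation}\label{variance}
4\theta\sum_i\psi_{f,r}(z_i)^2\le\frac Kr\sum_i|\ell_f(z_i)|+\frac{\mu r^2}4 .
\end{equation}
By (\ref{mean}), (\ref{variance}) and Lemma~\ref{maurey} with $t=um+\mu r^2/2$, the probability that the expression in braces exceeds $um$ for some $f\in F_v$ is at most
\[
e^{-\theta t}=\exp\Bigl(-\frac{K\mu}{64}-\frac{u\mu}{256}-\rho_r-\frac{Ku\mu^2}{2^{14}\rho_r}\Bigr),\qquad\rho_r:=\frac{\mu^2r^2}{512m}.
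\]
The numbers $\rho_r$, $r\in\mathbb D$, form a geometric progression with ratio $4$. Hence $\sum_re^{-\rho_r-1/\rho_r}\le\sum_r\min\{\rho_r,1/\rho_r\}\le8/3$. A union bound over $v$ and $r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Fix $\eps\in(0,1)$. Put $\mu_b:=c\gamma_b/8$ and $\mmin:=c\gmin/8$, so that $c/8\le\mmin\le\mu_b\le n_b\lambda_b/8$.

\medskip\noindent
\emph{Step 1: Choice of the auxiliary quantities.} None of the following choices depends on $n$ or on the sample.

By Lemma~\ref{bayes} there is a bounded measurable $g$ with $\Ri(g)\le\Ri^*+\eps$ if $\Ri^*$ is finite, and with $\Ri(g)\le-1/\eps$ otherwise. By denseness there are $g_j\in H^{(j)}$ such that
\[
\zeta:=\sum_{j=1}^J|g_j-g|\,\Ind_{U_j}\qquad\text{satisfies}\qquad P\zeta\le\eps .
\]

Suppose that only reference kernels are used. Let $\Phi_j$ be the feature map of $k^{(j)}$, and let $V_j$ be spanned by the first $d$ elements of an orthonormal basis of $H^{(j)}$ (by all of them if there are fewer). Put $\tau(x):=\eta^2+\max_j\dist(\Phi_j(x),V_j)^2$. By dominated convergence we can fix $d$ and $\eta$ such that $64P\tau/c\le\eps$. If other kernels are used, then $\mmin\to\infty$, and we take $V=\{0\}$ for every kernel, $d=0$, $\eta=1$ and $\tau\equiv2$. In both cases Lemma~\ref{oneregion} applies to every $k_b$ with the same $d,\eta,\tau$, and by the law of large numbers
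\begin{equation}\label{tau}
\limsup_{n\to\infty}\ \frac8{\mmin}(P\tau+D_n\tau)\le2\eps\qquad\text{almost surely.}
\end{equation}

Next, choose $K$ so large that $K\eps(c/8)^2\ge2^{14}$ and
\begin{equation}\label{Kchoice}
\frac{6144}c\,(3/\eta)^d\,e^{-Kc\gamma/512}\le\eps^2e^{-3\gamma}\qquad\text{for all }\gamma\ge1 .
\end{equation}
Finally, by dominated convergence, choose $r_0\ge\max\{K,\|g\|_\infty\}$ so large that
\[
\chi(y):=4K\min\Bigl\{1,\frac{L(y,0)}{r_0}\Bigr\}+\frac{2K\|g\|_\infty}{r_0}\qquad\text{satisfies}\qquad P\chi\le\eps .
\]

\medskip\noindent
\emph{Step 2: Symmetrization.} We follow the double sample argument of Vapnik and Chervonenkis (1971). Let $r_b$ be the smallest element of $\mathbb D$ with $r_b\ge\|f_b\|_{H_b}$, and put
\[
\psi_b:=\psi_{f_b,r_b},\qquad p_b:=\frac K{r_b}|\ell_{f_b}|+\frac8{\mmin}\tau .
\]
For $\mathbf z=(z_1,\dots,z_{2n})$ define
\[
G:=\sum_b\omega_b\Bigl[\sum_{i\in I_b,\,i>n}(\psi_b-p_b)(z_i)-\sum_{i\in I_b,\,i\le n}(\psi_b+p_b)(z_i)-2\mu_br_b^2\Bigr],
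\]
where all objects with index $b$ are computed from $\mathcal D_n=(z_1,\dots,z_n)$. For $\sigma\in\{-1,1\}^n$, let $G_\sigma$ be the value of $G$ after $z_i$ and $z_{n+i}$ have been exchanged for all $i$ with $\sigma_i=-1$. Each $G_\sigma$ has the distribution of $G$. In the original numbering of the points, with $\varsigma_i:=-\sigma_i$ and $\varsigma_{n+i}:=\sigma_i$,
\begin{equation}\label{Gsigma}
G_\sigma=\sum_b\omega_b\Bigl[\sum_{i\in I_b}\bigl(\varsigma_i\psi_b(z_i)-p_b(z_i)\bigr)-2\mu_br_b^2\Bigr],
\end{equation}
where the objects with index $b$ now come from the half sample selected by $\sigma$.

Fix $\mathbf z$ and let $\sigma$ be uniformly distributed. The set $\mathcal T(\mathbf z)$ does not depend on $\sigma$. Split each index set $I$ into $I^1:=\{i\in I:i\le n\}$ and $I^2:=I\setminus I^1$. Within each part the signs $\varsigma_i$ are independent. For $(I,k)\in\mathcal T(\mathbf z)$ and $I^h\ne\emptyset$, let $Z^h_{I,k}$ be the variable of Lemma~\ref{oneregion} for the kernel $k$, the points and signs indexed by $I^h$, and $\mu=c\gamma(I,k)/8$. Integrating the tail bound of that lemma over $u\ge\eps$ and using (\ref{Kchoice}), we get
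\[
\E_\sigma\Bigl(\frac{Z^h_{I,k}}{|I^h|}-\eps\Bigr)_+\le\frac{768}\mu(3/\eta)^de^{-K\mu/64}\le\eps^2e^{-3\gamma(I,k)} .
\]
For $i\le2n$ let $h=1$ if $i\le n$ and $h=2$ otherwise, and put
\[
M_i:=\sum_{(I,k)\in\mathcal T(\mathbf z):\ i\in I}\Bigl(\frac{Z^h_{I,k}}{|I^h|}-\eps\Bigr)_+ .
\]
Condition (R) yields $\E_\sigma M_i\le\eps^2e^{-2\gmin}$.

Now split the $b$-th bracket in (\ref{Gsigma}) into the sums over $I_b^1$ and $I_b^2$, giving each of them one term $-\mu_br_b^2$. If $I_b^h=\emptyset$, the corresponding part is negative. Otherwise it is at most $Z^h_{I_b,k_b}$, because $\mmin\le c\gamma(I_b,k_b)/8\le\mu_b$. Moreover $Z^h_{I_b,k_b}\le\sum_{i\in I_b^h}(\eps+M_i)$. By (W3),
\[
G_\sigma\le\sum_b\omega_b\sum_{i\in I_b}(\eps+M_i)\le2s\eps n+s\sum_{i=1}^{2n}M_i .
\]
Thus $\E_\sigma(G_\sigma-2s\eps n)_+\le2sn\eps^2e^{-2\gmin}$ for every $\mathbf z$. Integration over $\mathbf z$ gives the same bound for $\E(G-2s\eps n)_+$. The suprema were used only for fixed $\mathbf z$, so their measurability in $\mathbf z$ is not needed. Given $\mathcal D_n$, the variable $G$ is bounded. The inequalities of Jensen and Markov now give
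\begin{equation}\label{bad}
\Pr\bigl(\E[G\,|\,\mathcal D_n]>4s\eps n\bigr)\le\eps\,e^{-2\gmin}.
\end{equation}

\medskip\noindent
\emph{Step 3: Optimality of the local SVMs.} Write $\sum^{(b)}$ for the sum over all $i\le n$ with $x_i\in\X_b$, and let
\[
\mathcal E_n:=\sum_b\omega_b\int_{\X_b\times\Y}\ell_{f_b}\,dP .
\]
We have $\psi_b-p_b=\ell_{f_b}-8\tau/\mmin$ and $\psi_b+p_b=\ell_{f_b}+2K|\ell_{f_b}|/r_b+8\tau/\mmin$. Together with (W3), the definition of $G$ therefore implies
\begin{align}
n\mathcal E_n\le{}&\E[G\,|\,\mathcal D_n]+\frac{8sn}{\mmin}(P\tau+D_n\tau)\notag\\
&+\sum_b\omega_b\Bigl[{\sum}^{(b)}\ell_{f_b}(z_i)+2\mu_br_b^2+\frac{2K}{r_b}{\sum}^{(b)}|\ell_{f_b}(z_i)|\Bigr].\label{decomp}
\end{align}
Since $r_b^2\le r_0^2+4\|f_b\|_{H_b}^2$, we have $2\mu_br_b^2\le n_b\lambda_b(r_0^2+\|f_b\|^2_{H_b})$. Compare $f_b$ in (\ref{objective}) with $g_j$, where $j$ is the index given by (K). As $\ell_{g_j}\le\zeta$ on $\X_b\times\Y$, we get
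\begin{equation}\label{compare}
{\sum}^{(b)}\ell_{f_b}(z_i)+2\mu_br_b^2\le{\sum}^{(b)}\zeta(x_i)+c_\eps\,\beta_b^2\,n_b\lambda_b,\qquad c_\eps:=r_0^2+\max_j\|g_j\|^2_{H^{(j)}} .
\end{equation}
Comparing $f_b$ with $0$ instead shows that $\sum^{(b)}L^*(y_i,f_b(x_i))\le0$. So the positive parts of these terms add up to no more than their negative parts. The negative part of $L^*(y_i,f_b(x_i))$ is at most $L(y_i,0)$ because $L\ge0$, and at most $r_b$ by Lipschitz continuity. As $|\ell_{f_b}(z_i)|\le|L^*(y_i,f_b(x_i))|+\|g\|_\infty$ and $r_b\ge r_0$, it follows that
\begin{equation}\label{offset}
\frac{2K}{r_b}{\sum}^{(b)}|\ell_{f_b}(z_i)|\le\frac{2K}{r_b}{\sum}^{(b)}\bigl(2\min\{L(y_i,0),r_b\}+\|g\|_\infty\bigr)\le{\sum}^{(b)}\chi(y_i).
\end{equation}
Insert (\ref{compare}) and (\ref{offset}) into (\ref{decomp}) and use (W3) again. Outside the event in (\ref{bad}),
\[
\mathcal E_n\le4s\eps+\frac{8s}{\mmin}(P\tau+D_n\tau)+s\,D_n(\zeta+\chi)+c_\eps\Lambda_n .
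\]
By (\ref{tau}) and the law of large numbers, the sum of the first three terms has upper limit at most $8s\eps$ almost surely. In case (a) we conclude that $\limsup_n\Pr(\mathcal E_n>9s\eps)\le\eps$. In case (b) the probabilities in (\ref{bad}) are at most $n^{-2}$, and the Borel--Cantelli lemma gives $\limsup_n\mathcal E_n\le8s\eps$ almost surely.

\medskip\noindent
\emph{Step 4: The composed predictor.} Let $\Ri^*$ be finite. Then $C^*$ is integrable, and $e(x,t):=C(x,t)-C^*(x)$ is nonnegative and convex in $t$. By (W1)--(W3),
\begin{align*}
0\le\Ri(\fc_n)-\Ri^*&\le\sum_b\int w_b(x)\,e(x,f_b(x))\,dP^X\le\sum_b\omega_b\int_{\X_b}e(x,f_b(x))\,dP^X\\
&=\mathcal E_n+\sum_b\omega_b\int_{\X_b}e(x,g(x))\,dP^X\le\mathcal E_n+s\eps .
\end{align*}
If $\Ri^*=-\infty$, then $w_b=\omega_b\Ind_{\X_b}$ by assumption, and convexity gives directly
\[
\Ri(\fc_n)\le\Ri(g)+\mathcal E_n\le-1/\eps+\mathcal E_n .
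\]
Letting $\eps$ run through a null sequence proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
Methods in $\mathfrak M$ have indicator weights and $\Lambda_n\le2\mu_n/n\to0$. Sufficiency follows from Theorem~\ref{main}, applied with the complexities $\Gamma_n$ in (a) and $\Gamma_n+\log n$ in (b).

For necessity, it is enough to disprove convergence in probability in Case~A and almost sure convergence in Case~B:
\begin{itemize}[leftmargin=5em]
\item[Case A:] $\liminf\mu_n/\Gamma_n=0$.
\item[Case B:] $(\mu_n)$ is nondecreasing and $\liminf\mu_n/\log n=0$.
\end{itemize}

\noindent
\emph{Step 1: A nearly flat conditional risk.} Choose $a\in(0,1]$ with $\varphi(\pm1/a)\ge1$. By convexity, $\varphi(v)\ge a|v|-1$ for all $v$, and all subgradients of $\varphi$ at points $|v|\ge1/a$ have modulus at least $a$. For $y\neq0$ let $\xi(y)$ be the right derivative of $L(y,\cdot)$ at $0$, and put $\xi(0):=0$. For $M\ge1/a$ we have $\xi(M)\in[-1,-a]$ and $\xi(-M)\in[a,1]$.

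For $\Delta\in(0,1/2]$ let $Q_{\Delta,M}$ be the distribution on $\{-M,0,M\}$ that has mass $\Delta$ at $0$ and under which $\xi$ has mean zero. Its mass at $M$ is at least $a/4$. Since $L^*(\pm M,t)\ge\xi(\pm M)\,t$,
\begin{equation}\label{inner}
\int L^*(y,t)\,dQ_{\Delta,M}(y)\ge\Delta\,\varphi(-t)\ge\Delta\,(a|t|-1)_+\qquad\text{for all }t\in\R .
\end{equation}

\medskip\noindent
\emph{Step 2: The distribution and the method.} For each $j\in\N$, the distribution $P$ gives mass $2^{-j}$ to an interval $W_j=[2^{-j},2^{-j}+\delta_j)$ with $0<\delta_j\le2^{-j}$. Given that the input lies in $W_j$, it is uniformly distributed, and the response is independent of it with law $Q_{\Delta_j,M_j}$. By (\ref{inner}), $C\ge0$ and $\Ri^*=0$. We choose the parameters for $j=1,2,\dots$ in turn and mostly omit the index $j$. Write $\pi:=2^{-j}$ for the mass of $W_j$ and $u$ for its left endpoint. Denseness implies $k(u,u)>0$.

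For $N\in\N$ define a number $S$ and sample sizes $N_1,\dots,N_S\in[N,2N]$ by
\[
S:=\lfloor e^{\Gamma_N}\rfloor,\quad N_\nu:=N\quad\text{(Case A)},\qquad\qquad S:=N,\quad N_\nu:=N+\nu\quad\text{(Case B)}.
\]
Let $q:=\max\{1,\lfloor\log_{11}S\rfloor\}$ and $\bar\mu:=\max_\nu\mu_{N_\nu}$. In Case~A, $q$ is of exact order $\Gamma_N$. In Case~B, it is of exact order $\log N$, and $\bar\mu=\mu_{2N}\le\mu_{2N+1}$. In both cases $q/N\to0$ and $\liminf_N\bar\mu/q=0$. Put
\[
p:=\Bigl\lfloor\frac{a\pi N}{8q}\Bigr\rfloor,\qquad t:=\frac{aq\sqrt p}4,\qquad\Delta:=\frac t{32\pi N},\qquad T:=1+\frac1a\Bigl(1+\frac2{\pi\Delta}\Bigr).
\]
As $N\to\infty$ with $j$ fixed, $t$, $\Delta$ and $T$ have the exact orders $\sqrt{qN}$, $\sqrt{q/N}$ and $\sqrt{N/q}$. So we can fix $N$, larger than all sample sizes used for smaller $j$, such that $p\ge1$, $a\pi N\ge64$, $\Delta\le1/2$ and
\begin{equation}\label{contra}
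2\bar\mu T<k(u,u)\,(3t/4-2).
\end{equation}
The subgradients of $\varphi$ converge at $\pm\infty$. Hence we can next choose $M\ge T$ such that all subgradients of $L(\pm M,\cdot)$ at points of $[-T,T]$ are within $1/(2N)$ of $\xi(\pm M)$. Last, by continuity of $k$, choose $\delta_j$ so small that
\begin{equation}\label{small}
\|\Phi(x)-\Phi(x')\|_H\le\min\Bigl\{\frac{\min_\nu\mu_{N_\nu}}N,\ \frac{k(u,u)}{2N}\Bigr\}\qquad\text{for all }x,x'\in W_j .
\end{equation}

For $\nu\le S$ let $A_\nu$ be the set of all $x\in W_j$ for which the $\nu$-th binary digit of $(x-u)/\delta_j$ is $1$, and let
\[
\Sigma_\nu:=\sum_{i\le N_\nu:\ x_i\in A_\nu}\xi(y_i).
\]
In Case~A, the method uses at sample size $N$ the partition $\{A_\nu,\X\setminus A_\nu\}$ for the first $\nu$ that maximizes $|\Sigma_\nu|$. At most $S\le e^{\Gamma_N}$ patterns pass through any point, so (R) holds. In Case~B, it uses $\{A_\nu,\X\setminus A_\nu\}$ at sample size $N_\nu$, so only one pattern passes through any point. At all sample sizes not used for any $j$, it takes the single region $\X$. The method belongs to $\mathfrak M$.

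\medskip\noindent
\emph{Step 3: A large gradient sum occurs.} The number of $i\le N$ with $x_i\in W_j$ and $y_i=M$ is binomial with mean at least $a\pi N/4\ge\max\{16,2qp\}$. By Chebyshev's inequality it is at least $qp$ with probability at least $3/4$. The number of $i\le2N$ with $x_i\in W_j$ and $y_i=0$ has mean $t/16$, so it is at most $t/4$ with probability at least $3/4$. Let $\Omega_j$ be the event that both bounds hold. Then $\Pr(\Omega_j)\ge1/2$.

Condition on all $y_i$ and all $\Ind_{W_j}(x_i)$, and suppose that $\Omega_j$ occurs. The digits of the inputs in $W_j$ are independent fair bits, so $\Sigma_1,\dots,\Sigma_S$ are independent. Select $q$ disjoint groups of $p$ indices $i\le N$ with $x_i\in W_j$ and $y_i=M$. Then
\[
\Sigma_\nu=\tfrac12\,\xi(M)\,\Sigma_\nu'+\Sigma''_\nu,
\]
where $\Sigma'_\nu$ is the sum of the $qp$ random signs $2\cdot\Ind_{A_\nu}(x_i)-1$ over the selected indices, and $\Sigma''_\nu$ is independent of $\Sigma'_\nu$. A sum of $p$ random signs has fourth moment at most $3p^2$. By symmetry and the Paley--Zygmund inequality, it is at least $\sqrt p/2$ with probability at least $3/32>1/11$. So each of the two events $\pm\Sigma_\nu'\ge q\sqrt p/2$ has probability at least $11^{-q}$. Whatever the value of $\Sigma''_\nu$, one of them implies $|\Sigma_\nu|\ge t$. Therefore $\max_\nu|\Sigma_\nu|\ge t$ has conditional probability at least $1-(1-11^{-q})^S\ge1/11$.

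Altogether, with probability at least $1/22$, the event $\Omega_j$ occurs and there is a $\nu$ with $|\Sigma_\nu|\ge t$ such that the method uses $A_\nu$ at sample size $N_\nu$.

\medskip\noindent
\emph{Step 4: On this event, $\Ri(\fc_{N_\nu})>1$.} Assume the contrary, and let $f$ be the local SVM on $A_\nu$. From $C\ge0$, (\ref{inner}) and $P^X(A_\nu)=\pi/2$ we get $\inf_{A_\nu}|f|\le T-1$. By (\ref{representer}), $\|f\|_H\le N/\mu_{N_\nu}$. So, by (\ref{small}), $f$ varies by at most $1$ on $W_j$, and $|f|\le T$ there.

The coefficients in (\ref{representer}) thus satisfy $|h_i-\xi(y_i)|\le1/(2N)$ if $y_i=\pm M$, and $|h_i|\le1$ for the at most $t/4$ indices with $y_i=0$. This gives $|\sum_ih_i|\ge3t/4-1$. Evaluating (\ref{representer}) at $u$ and using (\ref{small}) again,
\[
2\bar\mu T\ge\Bigl|\sum_ih_i\,k(x_i,u)\Bigr|\ge k(u,u)\Bigl(\Bigl|\sum_ih_i\Bigr|-1\Bigr)\ge k(u,u)\,(3t/4-2).
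\]
This contradicts (\ref{contra}).

In Case~A we have shown that $\Pr(\Ri(\fc_n)>1)\ge1/22$ for infinitely many $n$. In Case~B, for each $j$, the risk exceeds $1$ at some $n\in(N,2N]$ with probability at least $1/22$. By Fatou's lemma it does so for infinitely many $n$ with probability at least $1/22$. As $\Ri^*=0$, the proof is complete.
\end{proof}

\section{About overlapping regions}\label{overlap}

Where regions overlap, the weights can select a local SVM exactly at the points where it is poor. The next two examples use this to show that the proviso on $\Ri^*$ and condition (W3) are needed in Theorem~\ref{main}. Both use $\Y=\R$, $L(y,t)=|y-t|$ and regions that do not depend on the data.

\begin{bsp}[Infinite Bayes risk]\label{exinfty}
Let $\X=\{u_j,v_j:j\in\N\}$ be discrete. Let $k(x,x)=1$, $k(u_j,v_j)=k(v_j,u_j)=1/2$, and $k=0$ otherwise. The RKHS contains all finitely supported functions, so it is dense in every $L^1$-space in question. With $\pi_j:=2^{-j}/5$, let $P$ have mass $4\pi_j$ at $(u_j,2^{j^2})$ and mass $\pi_j$ at $(v_j,0)$. Then $\Ri^*=-\infty$. Take
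\[
\X_1=\X,\quad\X_2=\{u_j:j\in\N\},\quad w_2=\Ind_{\X_2}=1-w_1,\quad\lambda_1=n_1^{-1/3},\quad\lambda_2=n_2^{-1/5}.
\]
These choices satisfy $\lambda_b\to0$ and $n_b\lambda_b^2\to\infty$.

By (\ref{representer}), $\|f_1\|_\infty\le n^{1/3}/2$ and $\|f_2\|_\infty\le n^{1/5}/2$. Let $j:=\lceil\sqrt{\log_2n}\,\rceil$, so that $2^{j^2}\ge n$ and $\pi_j=n^{-o(1)}$. In the representation of $f_1$ we then have $h_i=-1$ whenever $x_i=u_j$. Since $n\pi_j\to\infty$, with probability tending to one
\[
2n^{-1/3}f_1(v_j)\ge\tfrac12D_n(\{u_j\}\times\Y)-D_n(\{v_j\}\times\Y)\ge\pi_j/2 .
\]
The shifted loss of $\fc_n$ is nonnegative at every $v_l$ and at least $-\|f_2\|_\infty$ at every $u_l$. Hence $\Ri(\fc_n)\ge\pi_j^2n^{1/3}/4-n^{1/5}/2$ with probability tending to one. The risk therefore tends to $+\infty$ in probability, although $\Ri^*=-\infty$.
\end{bsp}

\begin{bsp}[Unbounded overlap]\label{exoverlap}
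Let $1\le s_n\to\infty$, $\X=[0,1]$, and let $k$ be a Gaussian kernel. With $\pi_j:=4^{-j}/2$, let $P$ have mass $3\pi_j$ at $(u_j,3^j)$ and mass $\pi_j$ at each of $(v_{j,1},0),\dots,(v_{j,2^j},0)$, $j\in\N$. The inputs are distinct points that will be placed below. The response is integrable, so $\Ri^*$ is finite.

Choose increasing sample sizes $m_j$ with $s_{m_j}\ge2^j+1$ and $\pi_j\sqrt{m_j}\ge2\cdot3^j$. By the law of large numbers we can also require the following. With probability at least $1/2$, the point $u_j$ occurs in $\mathcal D_{m_j}$ at least $m_j\pi_j$ times more often than each $v_{j,b}$, in the sense that the counts differ by at least $m_j\pi_j$. Now place the points such that $\|\Phi(u_j)-\Phi(v_{j,b})\|_H\le2/\sqrt{m_j}$.

For $n=m_j$ use the regions $\{u_j,v_{j,b}\}$ with weights $\Ind_{\{v_{j,b}\}}$, $b\le2^j$, and the region $\X\setminus\{v_{j,1},\dots,v_{j,2^j}\}$ with its indicator as weight. For all other $n$ use the single region $\X$. Always take $n_b\lambda_b=\gamma_b=\sqrt n$. Then (W3) holds with $s_n$ in place of $s$, and all other assumptions of Theorem~\ref{main} are fulfilled.

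Let $n=m_j$, $b\le2^j$, and let the above event occur. If $f_b(u_j)<3^j$, then $h_i=-1$ whenever $x_i=u_j$, and (\ref{representer}) gives $2\sqrt n\,f_b(u_j)\ge n\pi_j\ge2\sqrt n\,3^j$, a contradiction. So $f_b(u_j)\ge3^j$. Since $\|f_b\|_H\le\sqrt n/2$, it follows that $f_b(v_{j,b})\ge3^j-1$. Hence, with probability at least $1/2$,
\[
\Ri(\fc_{m_j})-\Ri^*\ge2^j\pi_j(3^j-1),
\]
and the right-hand side tends to infinity.
\end{bsp}

\section*{References}
\begingroup\small
\begin{itemize}[label={},leftmargin=1.5em,itemindent=-1.5em,itemsep=1pt]
\item Barron, A.~R. and Cover, T.~M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory}, 37, 1034--1054.
\item Blaschzyk, I. and Steinwart, I. (2022). Improved classification rates for localized SVMs. \emph{Journal of Machine Learning Research}, 23. arXiv:1905.01502.
\item Bottou, L. and Vapnik, V. (1992). Local learning algorithms. \emph{Neural Computation}, 4, 888--900.
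\item Chang, F., Guo, C.-Y., Lin, X.-R. and Lu, C.-J. (2010). Tree decomposition for large-scale SVM problems. \emph{Journal of Machine Learning Research}, 11, 2935--2972.
\item Christmann, A., Van Messem, A. and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Statistics and Its Interface}, 2, 311--327.
\item Cortes, C. and Vapnik, V. (1995). Support-vector networks. \emph{Machine Learning}, 20, 273--297.
\item Dumpert, F. (2017). Universal consistency and robustness of localized support vector machines. arXiv:1703.06528.
\item Dumpert, F. and Christmann, A. (2018). Universal consistency and robustness of localized support vector machines. \emph{Neurocomputing}, 315, 96--106.
\item Hable, R. (2013). Universal consistency of localized versions of regularized kernel methods. \emph{Journal of Machine Learning Research}, 14, 153--186.
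\item Herbrich, R. and Williamson, R.~C. (2002). Algorithmic luckiness. \emph{Journal of Machine Learning Research}, 3, 175--212.
\item K\"ohler, H. (2024). $L_p$- and risk consistency of localized SVMs. \emph{Neurocomputing}, 598, 128060. Numbering as in arXiv:2305.09385.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Proceedings of the 28th Conference on Learning Theory}.
\item Lugosi, G. and Nobel, A. (1996). Consistency of data-driven histogram methods for density estimation and classification. \emph{Annals of Statistics}, 24, 687--706.
\item Maurey, B. (1991). Some deviation inequalities. \emph{Geometric and Functional Analysis}, 1, 188--197.
\item Meister, M. and Steinwart, I. (2016). Optimal learning rates for localized SVMs. \emph{Journal of Machine Learning Research}, 17, 1--44.
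\item Shalev-Shwartz, S. and Ben-David, S. (2014). \emph{Understanding Machine Learning}. Cambridge University Press.
\item Steinwart, I. and Christmann, A. (2008). \emph{Support Vector Machines}. Springer.
\item Vapnik, V. and Chervonenkis, A. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and Its Applications}, 16, 264--280.
\item Vitale, R.~A. (1996). The Wills functional and Gaussian processes. \emph{Annals of Probability}, 24, 2172--2178.
\item Wegkamp, M. (2003). Model selection in nonparametric regression. \emph{Annals of Statistics}, 31, 252--273.
\end{itemize}
\endgroup

\end{document}
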